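# Totally Unimodular Convex Programs with Continuous Blocks of Rank Two, and Discrete Lot-Sizing with Initial Stocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Miller and Wolsey showed that an integer program with a separable, convex, piecewise linear objective and a totally unimodular matrix becomes a linear program when each term is convexified by itself. We extend this theorem to programs with continuous variables, which tie the rows together into blocks. Suppose that the whole matrix is totally unimodular and that each block depends on the integer variables through at most two linear forms. Then convexifying each block by itself gives the convex hull, and one can optimize in polynomial time, whatever the number and size of the blocks. With three forms, feasibility is NP-complete.

We also prove that multi-item discrete lot-sizing with initial stocks, whose complexity they left open, is strongly NP-hard. Without backlogging, each fixed pattern of fractional demands gives either an exact formulation of linear size or an NP-hard problem, and we determine which.

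## 1 Introduction

Our starting point is Theorem 5 of Miller and Wolsey [2001] on convex integer programs ($CIPs$). It says that convex hulls computed separately for functions of one integer variable can be joined by totally unimodular (TU) constraints without creating fractional vertices. This yields an integral formulation of multi-item discrete lot-sizing with backlogging. Once continuous variables such as initial stocks are present, their analogous result (Theorem 8) covers one mixing set with dual network constraints. We ask how far the theorem for general TU matrices survives the presence of continuous variables, and what happens to the lot-sizing problem.

In Section 2 we write the lot-sizing models as mixed $CIPs$, and we define the *blocks* of such a program and their *ranks*.

Section 3 contains the main result, Theorem 6. For a TU matrix whose blocks have rank at most two, the convex hull is the intersection of the convex hulls of the blocks. Dual network blocks of higher rank are also allowed under a compatibility condition, so both theorems of Miller and Wolsey are special cases. We deduce a polynomial algorithm when the blocks of higher rank contain a fixed number of continuous variables in total, and we show that "two" cannot be replaced by "three". For mixed integer network flows the boundary is exact. Continuous 2-connected components with at most three terminals are easy, and copies of any one component with four terminals make the problem hard. We also give a polynomial algorithm for the mixing set with arbitrary TU constraints, which answers the question that follows their Theorem 8.

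The pure integer problem over a TU matrix is polynomially solvable (Hochbaum and Shanthikumar [1990]). For the mixed problem the closest work is that of Conforti et al. [2009]. They prove that feasibility is NP-complete for general TU matrices. For TU matrices with at most two nonzeros per row, they build extended formulations by listing the fractional parts of the continuous variables. This dual network class covers the mixing set (Günlük and Pochet [2001]) and the continuous mixing set (Van Vyve [2005]), and Zambelli [2026] shows that it is solvable in strongly polynomial time. When the entire matrix is of this kind, Theorem 6 follows from the formulation of Conforti et al. What is new, to our knowledge, is the rank two condition. It permits any TU matrix, fractional data, and any number of variables of both kinds.

The proof borrows the lattice viewpoint of Danilov and Koshevoy [2004]. Replacing a block by a single row is modeled on the 3-sums of Seymour [1980]. For dual network blocks we use L♮-convexity (Murota [2003]), which Yu and Küçükyavuz [2025] have applied to mixing sets.

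In Section 4 we return to lot-sizing. Miller and Wolsey prove that their formulation with initial stocks and no backlogging is exact for one item. We show that it is exact for any number of items whose demands satisfy a monotonicity condition, and that every pattern of fractional demands violating the condition is NP-hard. We also rule out formulations of polynomial size in general. With backlogging as well, one fractional demand per item already causes hardness.

## 2 Motivation

There are $NI$ items and $NT$ periods, and each item is measured in units of its batch size. Write $d^i_{1t}=\sum_{u\le t}d^i_u$ for cumulative demand and $z^i_t=\sum_{u\le t}y^i_u$ for cumulative production. With stocks $s$, backlogs $r$ and nonnegative rational data, the problem is

$$\min \sum_{i=1}^{NI}\sum_{t=0}^{NT}h^i_ts^i_t+\sum_{i=1}^{NI}\sum_{t=1}^{NT}(b^i_tr^i_t+q^i_ty^i_t)$$

$$s^i_t-r^i_t=s^i_0+z^i_t-d^i_{1t}\quad\text{for all } i \text{ and } t\ge1, \tag{1}$$

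$$\sum_i y^i_t\le1\quad\text{for all } t, \tag{2}$$

$$s,r\ge0,\qquad y^i_t\in\{0,1\}\quad\text{for all } i,t. \tag{3}$$

This is $DLSBI$. Setting $r=0$ gives $DLSI$, and setting $s_0=0$ gives $DLSB$. We write $\langle a\rangle=a-\lfloor a\rfloor$, and $[\,\cdot\,]$ denotes the 0/1 truth value of a statement.

### 2.1 Viewing Lot-Sizing as a Mixed CIP

Let $M=[B\;\;D]$ be an $m\times(p+n)$ TU matrix in which $B$ has no zero column. For each row $i$, let $g_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ be a function whose epigraph is a nonempty rational polyhedron. We study

$$X=\{(\phi,x,z)\in\mathbb R^m\times\mathbb R^p\times\mathbb Z^n:\ \phi_i\ge g_i(B_ix+D_iz)\text{ for } i=1,\dots,m\}. \tag{4}$$

A linear constraint is expressed by a function that is $0$ on an interval and $+\infty$ elsewhere. Its variable $\phi_i$ can then be ignored.

**Observation 1.** The incidence matrix of the union of two laminar families is TU (Schrijver [2003, Chapter 41]).

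In lot-sizing, the forms $s^i_0$ and $s^i_0+z^i_t$ give one laminar family on the variables $(s_0,y)$. The forms $y^i_t$ and $\sum_iy^i_t$ give another. Eliminating $r$ leaves $s^i_t\ge(s^i_0+z^i_t-d^i_{1t})^+$. Hence (1)–(3) has the form (4), with the initial stocks as $x$.

### 2.2 Blocks and Their Ranks

Partition the rows of $M$ into *blocks* so that each continuous variable occurs in only one block. A row with $B_i=0$ is taken as a block by itself. Block $l$ has a matrix $[B^l\;\;D^l]$ and its own variables $(\phi^l,x^l)$. Its constraints, with $z\in\mathbb Z^n$, define a set $X_l$. Put

$$W_l=\{\lambda D^l:\lambda B^l=0\},\qquad \rho_l=\dim W_l=\operatorname{rank}[B^l\;\;D^l]-\operatorname{rank}B^l .$$

We call $\rho_l$ the *rank* of the block. It counts the independent linear forms in $z$ that remain when $x^l$ is eliminated, and it is at most $\operatorname{rank}D^l$. For example, the mixing set $\{(x,z)\in\mathbb R_+\times\mathbb Z^n: x+z_j\ge b_j \text{ for all } j\}$ is a block of rank $n$.

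Convexifying the blocks separately gives

$$Q=\{(\phi,x,z):(\phi^l,x^l,z)\in\operatorname{conv}(X_l)\text{ for all } l\}\supseteq\operatorname{conv}(X).$$

The theorem of Miller and Wolsey amounts to equality when $p=0$. In general equality fails.

**Example 1**

Consider the block of rank three with $s\in\mathbb R$, $y\in\mathbb Z^3$ and

$$0\le s\le\tfrac12,\quad \tfrac12\le s+y_1\le1,\quad 1\le s+y_1+y_2\le\tfrac32,\quad \tfrac32\le s+y_1+y_2+y_3\le2 .$$

The first two constraints force $s\in\{0,\frac12\}$. The only solutions are therefore $(s,y)=(0,1,0,1)$ and $(\frac12,0,1,0)$. Add the row $y_1+y_3\le1$. The matrix is TU by Observation 1, and only the second solution survives. However, the midpoint of the two solutions lies in $Q$. □

## 3 Mixed Integer Programs with Convex Objective Functions

We use two standard facts throughout.

- If a rational polyhedron contains mixed integer points, their convex hull is a rational polyhedron with the same recession cone (Meyer [1974]).
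- Given nonempty polyhedra with a common recession cone, the convex hull of their union has an extended formulation whose size is the sum of their sizes, plus one for each polyhedron (Balas [1998]). Size means the number of inequalities.

**Observation 2.** An integer matrix $M$ is TU if and only if, for every set $J$ consisting of rows of $M$ and unit vectors, each integer vector in the span of $J$ is an integer combination of $J$.

Indeed, if $M$ is TU, a maximal independent subset of $J$ has a maximal minor equal to $\pm1$, and Cramer's rule applies. Conversely, the rows of a nonsingular square submatrix extend by unit vectors to a basis with the same determinant up to sign. This basis generates the integer lattice, so the determinant is $\pm1$.

### 3.1 The Faces of a Single Block

In this subsection we fix one block and drop the index $l$. Thus $M,B,D,X,W,\rho$ refer to the block. Let $P$ be its linear relaxation.

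**Observation 3.** For $\zeta\in\mathbb R^n$, the equation $B\xi+D\zeta=0$ has a solution $\xi$ if and only if $w\zeta=0$ for all $w\in W$.

For a nonempty face $F$ of $\operatorname{conv}(X)$, define

$$V(F)=\{w\in\mathbb R^n: wz\text{ is constant on }F\}.$$

We need to know which spaces $V(F)$ can occur. First we reduce the number of integrality conditions to $\rho$.

**Lemma 1** *The space $W$ has a basis that forms a $\rho\times n$ matrix $U$ with entries $0,\pm1$ and with an identity submatrix of order $\rho$. The set $\hat X=\{(\phi,x,z)\in P:Uz\in\mathbb Z^\rho\}$ has the same convex hull as $X$. Moreover $V(F)\subseteq W$ for every nonempty face $F$.*

**Proof.** Choose a set $S$ of $\rho$ coordinates such that restriction to $S$ is a bijection from $W$ to $\mathbb R^S$. For $j\in S$, let $u^j\in W$ agree with the unit vector $e_j$ on $S$. Then $(0,e_j)$ is in the span of the rows of $M$ and the vectors $(0,e_k)$, $k\notin S$. By Observation 2 it is an integer combination of them. The contribution of the rows of $M$ has zero $x$-part and agrees with $e_j$ on $S$, so it is $(0,u^j)$. Thus $u^j$ is integral.

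If $u^j_k\ne0$ with $k\notin S$, the same argument for $(S\setminus\{j\})\cup\{k\}$ shows that $u^j/u^j_k$ is integral. Hence $u^j_k=\pm1$. Take the vectors $u^j$ as the rows of $U$.

The space $N=\{(0,\xi,\zeta):B\xi+D\zeta=0\}$ is spanned by its integer vectors, and translation by these preserves $X$. So $N$ lies in the lineality space of $\operatorname{conv}(X)$. By Observation 3 its projection on $z$ is $W^\perp$, which gives $V(F)\subseteq W$.

Finally, if $Uz$ is integral, some $z^\circ\in\mathbb Z^n$ has $Uz^\circ=Uz$. Applying Observation 3 to $z-z^\circ$ gives $X\subseteq\hat X\subseteq X+N\subseteq\operatorname{conv}(X)$. □

The next lemma produces new points of a face from two given ones.

**Lemma 2** *Let $(\phi,x,z)$ and $(\phi',x',z')$ belong to $F\cap X$, and put $\Delta=(x'-x,z'-z)$. Suppose that $\gamma=(\xi,\zeta)$ has $U\zeta$ integral, and that $M_i\gamma$ lies between $0$ and $M_i\Delta$ for every row $i$. Then $z+\zeta$ and $z'-\zeta$ belong to $\operatorname{proj}_z(F)$.*

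**Proof.** Write $M_i\gamma=\theta_iM_i\Delta$ with $0\le\theta_i\le1$, and put $\eta_i=\theta_i(\phi'_i-\phi_i)$. As each $g_i$ is convex, both $(\phi,x,z)+(\eta,\xi,\zeta)$ and $(\phi',x',z')-(\eta,\xi,\zeta)$ lie in $P$. They therefore lie in $\hat X\subseteq\operatorname{conv}(X)$. Their midpoint is in the face $F$, so both are in $F$. □

Call $w\in W\cap\mathbb Z^n$ *admissible* if it can replace the block in every TU matrix. That is, for all $B'$ and $D'$,

$$\begin{pmatrix}B&0&D\\0&B'&D'\end{pmatrix}\text{ is TU}\quad\Longrightarrow\quad\begin{pmatrix}0&w\\B'&D'\end{pmatrix}\text{ is TU}. \tag{5}$$

An admissible vector has entries $0,\pm1$, and its negative is admissible.

**Lemma 3** *a) Let $J$ be a set of rows of the block. If $\{w:(0,w)\in\operatorname{span}J\}$ is a line, then its primitive integer generator is admissible.*

*b) If $w$ and $w'$ are admissible and $(w+w')/2$ is integral, then $(w+w')/2$ is admissible.*

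**Proof.** a) Let $w$ be the generator, and suppose that the first matrix in (5) is TU. Pad all vectors with zeros to its width. Let $J'$ consist of rows of $[B'\;\;D']$ and unit vectors for the columns of $[B'\;\;D']$. Let $a$ be an integer vector in the span of $J'\cup\{w\}$.

Then $a\in\operatorname{span}(J\cup J')$. By Observation 2, $a=a_1+a_2$, where $a_1$ and $a_2$ are integer combinations of $J$ and $J'$ respectively. The vector $a_1=a-a_2$ has zero $x$-part, so it is an integer multiple of $w$. This verifies the criterion of Observation 2 for the second matrix in (5), for all sets containing $w$. The other sets inherit it from the first matrix.

b) A minor that uses the new row is an integer, and it is the average of two numbers in $\{0,\pm1\}$. □

The following lemma is where rank two is needed.

**Lemma 4** *If $\rho=2$ and $\dim V(F)=1$, then $V(F)$ is spanned by an admissible vector.*

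**Proof.** Since $V(F)\ne W$, there are two points of $F\cap X$ with $\delta=U(z'-z)\in\mathbb Z^2\setminus\{0\}$. Let $\Delta$ be as in Lemma 2. We have $V(F)=\{cU:c\delta=0\}$.

Call a nonzero vector $v\in\mathbb R^2$ *good* if $cv=0$ for some nonzero admissible vector $cU$. We must show that $\delta$ is good. As $U$ contains an identity matrix, an admissible vector $cU$ has $c\in\{0,\pm1\}^2$. So every good vector is a multiple of one of

$$v_1=(1,0),\qquad v_2=(0,1),\qquad v_3=(1,1),\qquad v_4=(1,-1).$$

If $v_3$ and $v_4$ are both good, Lemma 3b) shows that $v_1$ and $v_2$ are good.

*Step 1: $\delta$ is a sum of good vectors.* Every vector of a subspace is a sum of nonzero vectors of minimal support in that subspace which agree with it in sign wherever they are nonzero (Rockafellar [1969]). Apply this in the column space of $M$ to write $M\Delta=\sum_jM\gamma^j$, with $\gamma^j=(\xi^j,\zeta^j)$. The rows of $[0\;\;U]$ are in the row space of $M$, so $\delta=\sum_jU\zeta^j$.

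Suppose that $U\zeta^j\neq0$, and let $J$ be the set of rows that vanish on $\gamma^j$. By minimality of the support, their common kernel is $\ker M+\mathbb R\gamma^j$. Hence $(0,w)\in\operatorname{span}J$ exactly when $w\in W$ and $w\zeta^j=0$. These vectors $w$ form a line, so $U\zeta^j$ is good by Lemma 3a).

*Step 2: partial sums.* Let $Z=\{\sum_j\theta_jU\zeta^j:0\le\theta_j\le1\}$. If a point of $Z$ is integral, Lemma 2 applies to $\gamma=\sum_j\theta_j\gamma^j$. The forms in $V(F)$ are constant on $F$, and so

$$\text{every integer point of } Z \text{ is a multiple of }\delta. \tag{6}$$

Consider two operations on the list of summands $U\zeta^j$: replacing two summands by their sum, and splitting a summand $a$ into $\theta a$ and $(1-\theta)a$ with $0\le\theta\le1$. Neither enlarges $Z$, so both preserve (6). Merging parallel summands gives $\delta=\sum_{h=1}^4\lambda_hv_h$, where $v_h$ is good whenever $\lambda_h\ne0$.

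Suppose that $\lambda_3\lambda_4\ne0$. Split off from each of these two summands a part whose coefficient has absolute value $\min(|\lambda_3|,|\lambda_4|)$. The two parts add up to a multiple of $v_1$ or $v_2$, both of which are good, and we merge them into the corresponding summand. Thus we may assume $\lambda_3\lambda_4=0$. The two cases differ by a reflection of $\mathbb Z^2$, so take $\lambda_4=0$. Then

$$\delta=(\lambda_1+\lambda_3,\ \lambda_2+\lambda_3).$$

*Step 3: conclusion.* If some $|\lambda_h|\ge1$, then $v_h$ or $-v_h$ lies in $Z$. By (6), $\delta$ is parallel to the good vector $v_h$.

Otherwise all $|\lambda_h|<1$. As $\delta$ is integral and nonzero, $\lambda_3\ne0$. Then $\lambda_1$ and $\lambda_2$ are not integers, so $v_1,v_2,v_3$ are all good. If $\lambda_3>0$, both coordinates of $\delta$ lie strictly between $-1$ and $2$, and so $\delta\in\{v_1,v_2,v_3\}$. If $\lambda_3<0$, the same holds for $-\delta$. □

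A *difference block* is one in which every row has at most one entry $+1$ and at most one entry $-1$. Its rank may be arbitrary.

**Lemma 5** *For a difference block, $V(F)$ is spanned by vectors of the form $e_j$ and $e_j-e_k$, where $z_j$ and $z_k$ occur in the block.*

**Proof.** Let $S$ be the set of integer points of $\operatorname{proj}_z(F)$. Then $S=\operatorname{proj}_z(F\cap X)$ and $\operatorname{conv}(S)=\operatorname{proj}_z(F)$.

Let $\psi$ interpolate linearly the values $\lfloor t/2\rfloor$, $t\in\mathbb Z$. It is nondecreasing and 1-Lipschitz, and $\psi(0)=0$. Applying $\psi$ to each coordinate of $\Delta$ therefore gives a vector $\gamma$ as in Lemma 2. Hence $z,z'\in S$ implies that $\lfloor(z+z')/2\rfloor$ and $\lceil(z+z')/2\rceil$ are in $S$.

A nonempty set with this property is L♮-convex, and its convex hull is described by bounds on variables and on differences of two variables (Murota [2003, Section 5.5]). The implicit equalities of that description span $V(F)$. As $V(F)\subseteq W$, they involve only variables that occur in the block. □

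### 3.2 Joining the Blocks

We return to the whole set (4) and prove the main result.

**Theorem 6** *If $M$ is TU and every block has rank at most two, then $\operatorname{conv}(X)=Q$.*

*More generally, the equality holds if every block of rank at least three is a difference block, and $M$ remains TU when rows $z_j-z_k$ are appended for all pairs of integer variables that occur together in such a block.*

**Proof.** The set $Q$ is a rational polyhedron, and its points with $z$ integral are those of $X$. So it suffices to find such a point in every minimal nonempty face $G$ of $Q$.

Take a point of $G$, and let $F_l$ be the smallest face of $\operatorname{conv}(X_l)$ containing its part $(\phi^l,x^l,z)$. A minimal face is the solution set of the constraints tight on it, taken as equations. Hence

$$G=\{(\phi,x,z):(\phi^l,x^l,z)\in\operatorname{aff}(F_l)\text{ for all } l\}.$$

Each $F_l$ contains a point of $X_l$. Let $z^l\in\mathbb Z^n$ be its $z$-part. Since the blocks share only $z$, the projection of $G$ on $z$ is the solution set of

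$$wz=wz^l\qquad\text{for all } w\in V(F_l)\text{ and all } l. \tag{7}$$

We rewrite (7) as a TU system. Start from $M$, with the rows in the statement and all unit rows appended. Treat the blocks one at a time, using the first case that applies.

Case 1. $V(F_l)=\{0\}$. No equation is needed, and we delete the block.

Case 2. $V(F_l)=W_l$. By Observation 3, the equations for $l$ hold exactly when $B^l\xi^l+D^lz=D^lz^l$ for some $\xi^l$. We keep the block and impose these equations.

Case 3. $\rho_l=2$ and $\dim V(F_l)=1$. Lemma 4 gives an admissible vector $w$ spanning $V(F_l)$. We replace the block by $w$ and impose $wz=wz^l$. By (5), the matrix is still TU.

Case 4. $\rho_l\ge3$. By Lemma 5, $V(F_l)$ is spanned by some of the appended rows. We delete the block and impose $wz=wz^l$ for those rows $w$.

The cases are exhaustive because $V(F_l)\subseteq W_l$. The imposed equations form a consistent system with a TU matrix and an integer right-hand side, so they have an integer solution. Its $z$-part satisfies (7), and thus extends to a point of $G$. □

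With $p=0$ we recover Theorem 5 of Miller and Wolsey. A mixing set is a difference block after its continuous variable is negated, and appending differences to a dual network matrix keeps it TU. So dual network constraints with integer right-hand sides can be added to the hull of a mixing set, which is their Theorem 8.

### 3.3 Formulations and Algorithms

For each row $i$, let $T_i$ be the set of breakpoints of $g_i$ and finite endpoints of its domain. If there are none, put $T_i=\{0\}$. Let $K=\sum_i|T_i|$, and let $K_l$ be the corresponding sum over block $l$. The hull of a single row with $B_i=0$ needs $O(|T_i|)$ inequalities (Miller and Wolsey [2001, Theorem 4]).

Continuous variables can be removed by the familiar device of listing fractional parts (Pochet and Wolsey [1994], Conforti et al. [2009]).

**Lemma 7** *Let block $l$ have $p_l$ continuous variables, and put $X^f=\{(\phi,x,z)\in X:x^l-f\in\mathbb Z^{p_l}\}$. One can list at most $K_l^{p_l}$ vectors $f$ such that $\operatorname{conv}(X)=\operatorname{conv}(\bigcup_fX^f)$.*

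**Proof.** For each row basis $J$ of $B^l$ and each $t\in\prod_{i\in J}T_i$, list one rational solution $f$ of $B^l_Jf=t$.

Assume $X\neq\emptyset$, and take a minimizer of a linear function that is bounded below on $X$. Fix $z$ and the variables of the other blocks, and put each $\phi_i$ of block $l$ at its lower bound. The hyperplanes $B^l_ix^l+D^l_iz=t$, $t\in T_i$, divide the feasible region for $x^l$ into polyhedra on which the objective is affine. So the objective is minimal on an entire minimal face of one of them. This face has the form $\{x^l:B^l_Jx^l=t-D^l_Jz\}$. As $B^l_J$ is TU and has independent rows, the face contains a point of $f+\mathbb Z^{p_l}$.

Thus the minimum is attained in some $X^f$. All nonempty sets $\operatorname{conv}(X^f)$ have the same recession cone as $\operatorname{conv}(X)$, and the claim follows. □

Substituting $x^l=f+\mu$ with $\mu$ integer puts $X^f$ in the form (4) with the same matrix. The rows of block $l$ become single-row blocks, and the other blocks keep their ranks.

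**Theorem 8** *Let $M$ be TU, and let the blocks of rank at least three contain $k$ continuous variables in total.*

*a) For fixed $k$, linear optimization over $X$ takes polynomial time.*

*b) If every other block has at most $c$ continuous variables, then $\operatorname{conv}(X)$ has an extended formulation of size $O(K^{k+c+1})$.*

*c) If every integer variable is confined to an interval of length $R$, then $\operatorname{conv}(X)$ has an extended formulation of size $O(K^{k+1}(nR+1)^2)$.*

**Proof.** Merge the blocks of rank at least three and apply Lemma 7. This gives at most $K^k$ sets whose blocks have rank at most two. So it suffices to treat $k=0$, where $\operatorname{conv}(X)=Q$.

a) By Lemma 1, optimizing over $\operatorname{conv}(X_l)$ is a mixed integer program with at most two integer variables, which takes polynomial time (Lenstra [1983]). These hulls have inequalities of polynomial encoding length. By the equivalence of optimization and separation (Grötschel et al. [1988]), we can separate over each hull, and hence find the equations of an optimal minimal face of $Q$. By Theorem 6 they have a solution with $z$ integral, which can be computed by Hermite normal form.

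b) Apply Lemma 7 to each $X_l$, and Theorem 6 to each resulting set. This describes $\operatorname{conv}(X_l)$ with $O(K_l^{c+1})$ inequalities.

c) For each block, $Uz$ takes at most $(nR+1)^2$ values on $X$. Take the convex hull of the corresponding slices of the relaxation of the block. It has a formulation of size $O(K_l(nR+1)^2)$. It contains the projection of $X$, and by Lemma 1 it lies in $\operatorname{conv}(X_l)$. So it can replace $\operatorname{conv}(X_l)$ in $Q$. □

For flows, the rank can be bounded by looking at the graph. Consider a network with rational supplies, a cost function as in (4) on each arc, and integrality required on some of the arcs. Decompose the undirected graph of continuous arcs into its 2-connected *components*, counting bridges as components. A *terminal* of a component is a node of it that meets an arc outside it.

**Corollary 9** *If every component has at most three terminals, a minimum cost mixed integer flow can be found in polynomial time.*

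**Proof.** Extend a maximal forest of continuous arcs to a maximal forest of the network, and use the flows on the remaining arcs as variables. Up to constants, all arc flows are given by a TU matrix. The flow on an integer arc of the forest depends only on integer variables. So it is automatically integral, or else the problem is infeasible.

The fundamental cycle of a continuous arc stays in its component, so each component $H$ defines a block. Here $\operatorname{rank}B^l$ is the dimension of the cycle space of $H$, and $\operatorname{rank}[B^l\;\;D^l]$ is the dimension of the space of restrictions to $H$ of circulations of the network. Such a restriction is balanced at all nonterminals, and its imbalances sum to zero. Hence $\rho_l\le2$, and Theorem 8a) applies with $k=0$. □

Miller and Wolsey ask about a mixing set with constraints $Az\le a$, where $A$ is TU but the combined matrix need not be. Here it is enough to keep a few variables integer, in the spirit of Bader et al. [2018].

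**Proposition 10** *Let $A$ be TU, $a$ integral, $b$ rational and $k$ fixed. Linear optimization over*

$$\{(\sigma,r,z)\in\mathbb R^k_+\times\mathbb R^{k\times n}_+\times\mathbb Z^n:\ \sigma_l+r_{lj}+z_j\ge b_{lj}\text{ for all } l,j,\ \ Az\le a\}$$

*takes polynomial time, with or without the restriction $r=0$.*

**Proof.** For fixed $z$, a vertex in $(\sigma,r)$ has, for each $l$, either $\sigma_l=0$ or $\sigma_l+z_j=b_{lj}$ for some $j$. As in Lemma 7, we may therefore put $\sigma_l=f_l+\mu_l$ with $\mu_l\in\mathbb Z_+$, trying all choices $f_l\in\{0,\langle b_{l1}\rangle,\dots,\langle b_{ln}\rangle\}$.

Replace $r_{lj}\ge(b_{lj}-f_l-\mu_l-z_j)^+$ by its convex hull in $r_{lj}$ and the integer quantity $\mu_l+z_j$. For each integer $\mu$, the resulting polyhedron is integral in $z$ by Theorem 6, and so is its face $r=0$. Only the $k$ variables $\mu_l$ need to be declared integer, and the algorithm of Lenstra applies. □

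### 3.4 Blocks of Rank Three

Satisfiability is NP-complete when each variable occurs at most three times (Tovey [1984]). After removing variables that occur with only one sign and complementing others, each variable has at most two positive occurrences and one negative occurrence. Call such a formula *sparse*. The next result refines the NP-completeness theorem of Conforti et al. [2009] by controlling the blocks.

**Theorem 11** *a) Deciding whether $X\ne\emptyset$ is NP-complete for TU systems with half-integral right-hand sides in which every block has rank at most three and at most one continuous variable.*

*b) Fix any 2-connected graph $H$ with at least four designated terminals. Feasibility of mixed integer flows with arbitrary lower and upper bounds is NP-complete when the continuous arcs form disjoint copies of $H$ with these terminals.*

**Proof.** Membership in NP is standard.

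a) Take one copy of the block of Example 1 for each variable of a sparse formula. Assign $y_1$ and $y_3$ to its positive occurrences and $y_2$ to its negative occurrence. Read the solution $y=(0,1,0)$ as "true" and $y=(1,0,1)$ as "false". An occurrence then has value 1 exactly when its literal is false. For a clause with $c$ literals, require the sum of its occurrence variables to be at most $c-1$. The matrix is TU by Observation 1, and the system is feasible exactly when the formula is satisfiable.

b) The system in a) is a flow problem. Each block is a cycle $0\to1\to2\to3\to0$ whose arcs carry $s$, $s+y_1$, $s+y_1+y_2$ and $s+y_1+y_2+y_3$. An integer arc carries $y_t$ into node $t$ from its clause node, or from a common source if $y_t$ is unassigned. Further integer arcs lead from each node $0$ to the source, and from the source to each clause node with capacity $c-1$.

Now choose four terminals of $H$, and let $v$ be any other node. Considering an end block of $H-v$ shows that $v$ has a neighbor $u$ that is not a cut node of $H-v$. Contracting $v$ into $u$ preserves 2-connectivity. Repeating this leaves a 2-connected graph on the four terminals, which contains a 4-cycle. Leave the contracted arcs unbounded in both directions. Fix at zero the other arcs of $H$ outside the cycle, and the integer arcs at unused terminals. Then $H$ behaves exactly as the cycle above. □

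## 4 The Discrete Lot-Sizing Problem

An item with an initial stock is a block of rank $NT$, so the matrix alone does not make the problem easy. The demands decide the matter. Dropping the item index, put $f_t=\langle d_{1t}\rangle$ and $f_0=0$. Call the item *monotone* if

$$\sum_t\langle d_t\rangle\le1\qquad\text{or}\qquad\sum_t\langle-d_t\rangle\le1 .$$

For instance, an item with at most two fractional demands is monotone.

**Lemma 12** *An item is monotone if and only if the positive terms of $f_0,\dots,f_{NT}$ are consecutive and form a monotone sequence. If it is not monotone, there are terms $\alpha<\beta$ of $f_0,\dots,f_{NT}$ such that the periods with $\alpha<f_t\le\beta$ are not consecutive.*

**Proof.** We have $\langle d_t\rangle=f_t-f_{t-1}+[f_t<f_{t-1}]$. So $\sum_t\langle d_t\rangle$ equals $f_{NT}$ plus the number of descents. This is at most 1 exactly when the sequence consists of zeros, then nondecreasing positive terms, then zeros, where parts may be empty. Negating $d$ replaces each positive $f_t$ by $1-f_t$, which proves the first claim.

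If the item is not monotone, there are thus $t<u<v$ with $f_t,f_v>0$ and with $f_u$ outside the closed interval between $f_t$ and $f_v$. Let $\beta=\max(f_t,f_v)$, and let $\alpha$ be the largest term below $\min(f_t,f_v)$. □

### 4.1 With Monotone Items

For an item without initial stock, Miller and Wolsey use

$$s_t,r_t\ge0,\qquad s_t\ge(1-f_t)(z_t-\lfloor d_{1t}\rfloor)\quad\text{for all } t\ge 1. \tag{8}$$

For an item with initial stock and no backlogging they use, following Pochet and Wolsey [1994],

$$s_0\ge\mu+\sum_{\tau=0}^{NT}f_\tau\delta_\tau,\qquad\sum_{\tau=0}^{NT}\delta_\tau=1,\qquad\mu,\delta\ge0, \tag{9}$$

$$z_t+\mu-\sum_{\tau:f_\tau<f_t}\delta_\tau\ge\lfloor d_{1t}\rfloor\quad\text{for all } t\ge 1. \tag{10}$$

Call an item *exceptional* if it has an initial stock variable and either allows backlogging or is not monotone.

**Theorem 13** *If no item is exceptional, then (1), (2), $y\ge0$ and, for each item, the appropriate system (8) or (9)–(10) form an extended formulation of the convex hull of feasible solutions.*

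*In general there is an extended formulation of size $O(NI\cdot NT\cdot\prod_iN_i)$. The product is over the exceptional items, and $N_i\le NT+1$ is the number of distinct values $f^i_t$.*

**Proof.** Forbidding backlogging for an item defines a face. So we may allow backlogging for all items except those modeled by (9)–(10). Suppose first that no item is exceptional.

Given a feasible plan, set $\mu=\lfloor s_0\rfloor$, and set $\delta_\tau=1$ for one $\tau$ with the largest $f_\tau\le\langle s_0\rangle$. This satisfies (9)–(10). Conversely, if $(y,\mu,\delta)$ is integral and $\delta_\tau=1$, then (9)–(10) give

$$s_0+z_t\ge\lfloor d_{1t}\rfloor+[f_\tau<f_t]+f_\tau\ge d_{1t}.$$

It remains to prove integrality in $(y,\mu,\delta)$. For each monotone item we rewrite (10) using $\sum_\tau\delta_\tau=1$.

Case 1. The positive $f_t$ are nondecreasing. Subtract the equation from the rows that follow the last positive term. Each $\delta_\tau$ now has coefficient $0$ or $-1$, and the set with coefficient $-1$ grows with $t$. Negate the columns $\delta_\tau$ and the equation.

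Case 2. The positive $f_t$ are nonincreasing. Add the equation to every row from the first positive term onward. These rows now contain $\sum_{\tau:f_\tau\ge f_t}\delta_\tau$, and this index set grows with $t$.

In both cases the rows (10) of the item become incidence vectors of a chain. (If no term is positive, they already are.) These chains, with the rows $z_t$ of the other items, form one laminar family. The rows (2), the equations in (9) and the unit rows form another. So the matrix is TU by Observation 1.

The right-hand sides in (10) are integral, and (8) describes the convex hull of $s_t\ge(z_t-d_{1t})^+$ for integer $z_t$. Theorem 6 with $p=0$ now gives integrality. Each remaining variable $s_0$ is an affine function of $(\mu,\delta)$ plus a nonnegative slack of its own, and the other variables are determined by (1).

For each exceptional item, Lemma 7 lets us put $s_0=f+\mu$ with $\mu\in\mathbb Z_+$ and $f$ one of $N_i$ values. The item then behaves like one without initial stock, with $z_t+\mu$ in place of $z_t$ and $d_{1t}-f$ in place of $d_{1t}$. Its rows still form a chain, so the argument above applies to each choice. Take the convex hull of the union. □

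### 4.2 With General Initial Stocks $DLSI$

First we show that the dependence on the number of exceptional items cannot be polynomial.

**Theorem 14** *$DLSI$ is strongly NP-hard, even with the objective $\sum_is^i_0$. There are instances with $NT=O(NI^3)$ for which every extended formulation of the convex hull has size $2^{\Omega(NI/\log NI)}$.*

**Proof.** Take a graph on $\{1,\dots,n\}$ with edges $E_1,\dots,E_{m-1}$, where $m\ge2$, and put $E_m=\{1,\dots,n\}$. Let $\epsilon=1/(n+1)$ and $\tau_j=nj+|E_j|-1$. These periods increase with $j$, and we set $NT=\tau_m$. Item $i\in\{1,\dots,n\}$ has demand only in these periods, with

$$d^i_{1\tau_j}=j+\epsilon\,[i\in E_j].$$

Suppose that all $s^i_0<1$, and let $S=\{i:s^i_0\ge\epsilon\}$. Item $i$ needs $j+[i\in E_j\setminus S]$ batches by period $\tau_j$. Scheduling by earliest deadline shows that this is possible exactly when $nj+|E_j\setminus S|\le\tau_j$ for all $j$. That condition says that $S$ is a vertex cover. Since $n\epsilon<1$, the least total initial stock is $\epsilon$ times the size of a minimum vertex cover.

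From $s^i_0+z^i_{NT}\ge m+\epsilon$ we get the valid inequality $s^i_0\ge\epsilon(m+1-z^i_{NT})$. A feasible plan makes it tight only if $(s^i_0,z^i_{NT})$ is $(0,m+1)$ or $(\epsilon,m)$. Consider the face on which it is tight for every $i$. For each plan in this face, $s_0/\epsilon$ is the incidence vector of a vertex cover. Every cover occurs, by producing just the required batches.

Thus the stable set polytope of the graph is an affine image of a face. Göös et al. [2018] give $n$-node graphs for which this polytope has no extended formulation of size below $2^{\Omega(n/\log n)}$. □

Next we show that no further pattern of fractional demands can be added to the monotone ones, unless P = NP.

**Theorem 15** *Fix rationals $a_1,\dots,a_R\in(0,1)$. Consider the instances of $DLSI$ in which, for each item, either all demands are integral, or their nonzero fractional parts are $a_1,\dots,a_R$ in this order. If $\sum_ja_j\le1$ or $\sum_j(1-a_j)\le1$, these instances have an exact formulation of size $O(NI\cdot NT)$. Otherwise the problem is strongly NP-hard.*

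**Proof.** The first statement follows from Theorem 13. For the second, take a sparse formula with $n$ variables, and let $NT=nR$. Each variable has an item with demands $a_1,\dots,a_R$ in its own window of $R$ consecutive periods, no other demand, and no set-up costs.

Fix such an item. For $0\le\gamma<1$, let $\Pi(\gamma)$ be the plan with

$$s_0=\gamma,\qquad z_t=\lceil d_{1t}-\gamma\rceil=\lfloor d_{1t}\rfloor+[f_t>\gamma].$$

It has $y_t\in\{0,1\}$, it produces only in the window, and its stocks are $s_t=\langle\gamma-f_t\rangle$.

Take $\alpha<\beta$ from Lemma 12. Cumulative production under $\Pi(\alpha)$ exceeds that under $\Pi(\beta)$ by $[\alpha<f_t\le\beta]$, and this sequence has at least two runs of ones. So the window contains periods $t_1<t_2<t_3$ in which $\Pi(\alpha)$ produces $(1,0,1)$ and $\Pi(\beta)$ produces $(0,1,0)$.

We choose holding costs that make these the only two cheapest plans for the item. Put $\theta=\beta-\alpha$ and $\Phi_0(\gamma)=\sum_{t=0}^{NT}\langle\gamma-f_t\rangle$, and let $L>NT+1$. Start with $h_t=1$ for $t=0,\dots,NT$. Add $(L-\Phi_0(\beta))/\theta$ for one $t$ with $f_t=\alpha$, and add $(L-\Phi_0(\alpha))/(1-\theta)$ for one $t$ with $f_t=\beta$. Then $\Pi(\gamma)$ costs

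$$\Phi(\gamma)=\Phi_0(\gamma)+(L-\Phi_0(\beta))\frac{\langle\gamma-\alpha\rangle}{\theta}+(L-\Phi_0(\alpha))\frac{\langle\gamma-\beta\rangle}{1-\theta},$$

and $\Phi(\alpha)=\Phi(\beta)=L$.

For any other value $\gamma$ among the $f_t$, one of the two fractions is at least $1+\eta$, where $\eta>0$ depends only on $a_1,\dots,a_R$. Taking for $L$ the least integer above $(1+1/\eta)(NT+1)$ gives $\Phi(\gamma)>L$. Also $\Phi$ increases strictly from each value $f_t$ up to the next larger value, or up to 1. So $\alpha$ and $\beta$ are its only minimizers. Finally, any plan with $\langle s_0\rangle=\gamma$ has $s_t\ge\langle\gamma-f_t\rangle$ for all $t\ge0$. It therefore costs more than $\Phi(\gamma)$ unless it is $\Pi(\gamma)$.

Assign $t_1$ and $t_3$ to the positive occurrences of the variable, and $t_2$ to its negative occurrence. Read $\Pi(\beta)$ as "true" and $\Pi(\alpha)$ as "false". The period of an occurrence is then free exactly when its literal is true.

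Each clause has an item with demand 1 in period $NT$, with $h_0=1$ and no other holding cost. Its set-up cost is 0 in the periods of its literals and 1 elsewhere. It can be supplied at zero cost exactly when one of those periods is free. Different clauses use different periods. Hence a solution of cost at most $nL$ exists exactly when the formula is satisfiable. All numerators and denominators are polynomially bounded. □

### 4.3 With Backlogging and Initial Stocks $DLSBI$

If all demands are integral, then every $N_i=1$, and Theorem 13 gives a formulation of linear size. Beyond this case, monotonicity does not suffice.

**Theorem 16** *$DLSBI$ is strongly NP-hard, even if each item has at most one fractional demand and that demand is $\frac12$.*

**Proof.** Use the clause items of the previous proof, with backlogging cost 1, and let $NT=6n$. For variable $j$, put $u=3(j-1)$. Its item has demands $\frac12,1,0$ in periods $u+1,u+2,u+3$, no other demand, and no set-up costs. Set $h_0=NT-2u>0$. For $t\ge1$ set $(h_t,b_t)=(1,3)$, except that $(h_{u+2},b_{u+2})=(3,1)$.

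A plan with $\langle s_0\rangle=\gamma$ costs at least

$$\Phi(\gamma)=h_0\gamma+\sum_{t=1}^{NT}\min\{h_t\langle\gamma-f_t\rangle,\ b_t(1-\langle\gamma-f_t\rangle)\},$$

and $\Phi(0)=\Phi(\frac12)=(NT-u)/2$. On $[0,\frac12]$ the function $\Phi$ is concave with a kink at $\frac14$. On $[\frac12,1)$ it is concave and tends to $\Phi(0)+h_0$ as $\gamma\to1$. So its only minimizers are $0$ and $\frac12$.

For these two values, attaining the bound forces $s_0=\gamma$ and determines every net stock $s_t-r_t$.

- For $\gamma=0$, the net stock is $0$ up to period $u$, and then $\frac12,-\frac12,\frac12,\frac12,\dots$. Production in the window is $(1,0,1)$.
- For $\gamma=\frac12$, the net stock is $\frac12$ up to period $u$, and $0$ afterwards. Production in the window is $(0,1,0)$.

Both plans are feasible, and neither produces outside the window. As in the previous proof, all items can attain their individual minimum costs together exactly when the formula is satisfiable. □

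## 5 Conclusions

Separate convexification remains exact for TU systems with continuous variables as long as every block has rank at most two, and it can fail at rank three. The same threshold separates polynomial solvability from NP-hardness. For multi-item lot-sizing with initial stocks and no backlogging, the corresponding boundary is monotonicity of the fractional cumulative demands.

Two limits of these results suggest further work. First, the size bounds of Theorem 8 need small blocks or bounded integer variables. For large blocks of rank two with unbounded integer variables, we have proved exactness and polynomial solvability, but no polynomial size bound. Second, Theorem 13 shows that special data can make blocks of high rank harmless. We do not have a description of such data for general TU matrices.
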